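\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PASS}{\mathrm{PASS}}
\newcommand{\FAIL}{\mathrm{FAIL}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{How Many Forecasts Does a Test of Exchangeable Theories Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tester sees an infinite exchangeable binary sequence but may read only $b(n)$
of an expert's first $n$ forecasts, where $b$ is nondecreasing. We prove that she
has a non-manipulable Borel test that passes every correct exchangeable theory
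with probability one if and only if $\sum b(n)/n^2=\infty$. The lower bound holds
even if she chooses the forecasts adaptively, after seeing all the outcomes.
\end{abstract}

\maketitle

\section{Introduction}

Bob says that he knows the law of an exchangeable sequence of zeros and ones, and
every day he states the probability that the next outcome is a one. Alice wants to
find out whether he knows anything. She needs a test that Bob passes when his
theory is correct, and that an ignorant Bob cannot count on passing by drawing an
exchangeable theory at random.

Sandroni and Shmaya (2014) showed that she has such a test, and that it can be
prequential: it uses only the outcomes and the forecasts that were actually made.
Their result lies between two impossibility theorems. It fails if Alice must stop
at a fixed date (Sandroni (2003)), and it fails if she must accommodate all
stochastic processes (Shmaya (2008)). Their test recovers Bob's prior on the bias
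of the coin, one moment per day, by an induction that uses every forecast.

How many of these forecasts are needed? Suppose that outcomes are public, but Bob
files his forecasts in sealed envelopes. For every $n$, Alice may open at most
$b(n)$ of the first $n$ envelopes, where $b$ is nondecreasing. We show that she has
a non-manipulable Borel test, passed by correct theories with probability one,
exactly when
\[
\sum_{n\ge1}\frac{b(n)}{n^2}=\infty .
\]
So a budget of order $n/\log n$ is enough, and Alice can ignore the forecasts on a
set of days of density one. A budget of order $n/(\log n)^{1+\gamma}$ is not enough
for any $\gamma>0$.

The main result is the lower bound. It holds although Alice reads infinitely many
forecasts, each with infinite precision. She may look at the whole realization
first, open the envelopes in any order, and let each choice depend on what she has
read. None of this helps when the series converges. When it diverges, a schedule
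fixed in advance suffices.

The lower bound is proved as follows. Bob adds a small random measure to his prior.
An opened forecast gives Alice at most two integrals of polynomials
$y^a(1-y)^{n-a}$ against the perturbed prior. We show that on a typical realization
of a coin with bias $q$, any linear combination of her polynomials that is
insensitive to the noise is Lipschitz away from $q$. So she cannot see the fine
structure of the prior except near $q$. Bob can then build his prior by zooming in
on each part of $[0,1]$ separately, and a determinacy argument tells him how.

The Lipschitz bound is the heart of the matter. On the realization $(1,1,\dots)$
the polynomials are the powers $y^n$, and bounds of this type belong to the theory
around M\"untz's theorem (Clarkson and Erd\H{o}s (1943), Borwein and Erd\'elyi
(1997)). On a random realization they are not powers of any one function. We
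compare them with a system of powers by means of a correlation inequality for
non-intersecting lattice paths.

\section{Setup}

Let $\N=\{0,1,\dots\}$. A \emph{realization} is a point $x=(s_0,s_1,\dots)$ of
$\Omega=\{0,1\}^\N$, and a \emph{theory} is a probability measure on $\Omega$.
Spaces of probability measures carry the weak-$^*$ topology. A \emph{prior} is an
element of $\Delta=\Delta([0,1])$. Let $P_q$ be the law of i.i.d.\ tosses with bias
$q$. By De Finetti's Theorem, $\lambda\mapsto\mu_\lambda=\int P_q\,\lambda(\mathrm dq)$
is a homeomorphism from $\Delta$ onto the set $\Gamma$ of exchangeable theories. Put
\[
S_n=s_0+\dots+s_{n-1},\qquad \omega_n(y)=\omega^x_n(y)=y^{S_n}(1-y)^{n-S_n}.
\]
The \emph{forecast} of $\mu_\lambda$ over $x$ on day $n$ is
$p_n=\int y\,\omega_n\dd\lambda\big/\int\omega_n\dd\lambda$. Let $\mathcal P_k$ be the
space of polynomials of degree at most $k$. Since $\omega_{n+i}/\omega_n$ is a
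polynomial of degree exactly $i$,
\begin{equation}\label{span}
\spn\{\omega_n,\dots,\omega_{n+k}\}=\omega_n\mathcal P_k .
\end{equation}

A \emph{prequential test} is a Borel map
$T:\Omega\times[0,1]^\N\to\{\FAIL,\PASS\}$. A theory \emph{passes over $x$} if its
forecasts $p=(p_0,p_1,\dots)$ over $x$ are all defined and $T(x,p)=\PASS$. The next
definition follows Sandroni and Shmaya (2014).

\begin{definition}
The test $T$ \emph{accepts the truth with probability $1-\epsilon$} if every
$\mu\in\Gamma$ passes with $\mu$-probability at least $1-\epsilon$. For
$\zeta\in\Delta(\Gamma)$, let $\Pi(\zeta,\mu)$ be the probability that a theory drawn
from $\zeta$ passes over an independent realization drawn from $\mu$. The test is
\emph{$\epsilon$-manipulable} if some $\zeta$ has $\Pi(\zeta,\mu)>1-\epsilon$ for all
$\mu\in\Gamma$. It is \emph{strongly non-manipulable} if for each $\zeta$ the set
$\{\mu:\Pi(\zeta,\mu)=0\}$ is co-meager in $\Gamma$.
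\end{definition}

A \emph{budget} is a nondecreasing function $b:\N\to[0,\infty)$. It is \emph{thin} if
$\sum_{n\ge1}b(n)/n^2<\infty$. A set $D\subseteq\N$ is \emph{within budget $b$} if
$|D\cap[0,n)|\le b(n)$ for all $n$.

\begin{definition}
A prequential test \emph{has budget $b$} if it has the following form. Days
$n_1,n_2,\ldots\in\N\cup\{*\}$ are chosen in turn, $n_i$ being a Borel function of
$(x,p_{n_1},\dots,p_{n_{i-1}})$. Here $*$ means that nothing is opened, and $p_*=0$.
For every $(x,p)$ the set of chosen days is within budget $b$. The verdict is a
Borel function of $(x,p_{n_1},p_{n_2},\dots)$. The test is \emph{scheduled} if the
$n_i$ are constants.
\end{definition}

\section{Results}

\subsection{Previous results}

The two extremes are known. Both of the following statements are in Sandroni and
Shmaya (2014); the first uses the minimax argument of Sandroni (2003).

\begin{proposition}\label{finite}
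If a test depends on a fixed finite number of outcomes and forecasts and accepts
the truth with probability $1-\epsilon$, then it is $(\epsilon+\delta)$-manipulable
for all $\delta>0$.
\end{proposition}

\begin{proposition}\label{all}
Some prequential test accepts the truth with probability $1$ and is strongly
non-manipulable.
\end{proposition}

\subsection{New results}

Our two theorems extend these propositions until they meet.

\begin{theorem}\label{lower}
Let $b$ be a thin budget and let $0\le\epsilon\le1$. Every test with budget $b$ that
accepts the truth with probability $1-\epsilon$ is $(\epsilon+\delta)$-manipulable
for all $\delta>0$.
\end{theorem}

\begin{theorem}\label{upper}
If the budget $b$ is not thin, then some scheduled test with budget $b$ accepts the
truth with probability $1$ and is strongly non-manipulable.
\end{theorem}

\subsection{Additional comments}

\subsubsection*{Bob's commitment}
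In Theorem~\ref{lower} Bob draws one exchangeable theory before any outcome is
realized, and all his forecasts, opened or not, come from it. The theorem does not
follow from that of Shmaya (2008), which assumes that the test accepts every
process and lets Bob announce any theory.

\subsubsection*{Prescribed days}
If $\sum_{n\in D}1/(n+1)<\infty$, then $b(n)=|D\cap[0,n)|$ is thin, so
Theorem~\ref{lower} covers all tests that read forecasts only on days in $D$. In
Theorem~\ref{upper} Alice picks her own schedule, which consists of long runs of
consecutive days. We do not know whether every set with a divergent sum of
reciprocals, such as the primes, would serve. Both theorems concern two outcomes
only.

\subsubsection*{Non-prequential tests}
A tester who receives Bob's whole theory can avoid manipulation without assuming
exchangeability (Dekel and Feinberg (2006), Olszewski and Sandroni (2009)). Pomatto
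(2021) characterizes the classes of theories that such a tester can screen with
finite tests. Our question is how much of the theory must be disclosed.

\section{Proof of Theorem~\ref{lower}}

\subsection{Preliminaries}

\subsubsection*{Sparse exponential sums}

We start with a version of the Clarkson--Erd\H{o}s estimate that uses exactly one
sample point per exponent, with rapidly decreasing weights. Let $k_i\ge i$ be a
nondecreasing sequence of powers of two with $\sum k_i8^{-i}<\infty$. Given $i_0\ge1$
such that $k_i\le8^i$ for $i\ge i_0$, define blocks of integers
\[
\Lambda_{i_0}=\{0,\dots,k_{i_0}-1\},\qquad
\Lambda_i=\{8^i(1+j/k_i):0\le j<k_i\}\quad(i>i_0).
\]

\begin{lemma}\label{muntz}
Let $u_-<u_+$. There are an index $i_0$, a constant $C$, and disjoint nondegenerate
closed intervals $J_{ij}\subseteq[u_-,u_+]$, $i\ge i_0$, $0\le j<k_i$, with the
following property. If $n\ge i_0$,
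$g\in\spn\{e^{-tu}:t\in\Lambda_{i_0}\cup\dots\cup\Lambda_n\}$ and $u_{ij}\in J_{ij}$, then
\[
\sup_{u\ge u_+}|g(u)|\le C\max_{i\le n,\,j}|J_{ij}|^3\,|g(u_{ij})| .
\]
\end{lemma}

\begin{proof}
We may assume $[u_-,u_+]=[0,2c]$ with $c\le1$. Put $K=\log(8e^3/c)>5$ and
\[
v_i=8K\sum_{l>i}k_l8^{-l},\qquad \psi_i=4K\sum_{l=i_0}^ik_l,
\]
where $i_0$ is so large that $v_{i_0}\le c$. Let $d_i$ be the spacing of $\Lambda_i$,
that is, $d_{i_0}=1$ and $d_i=8^i/k_i$ for $i>i_0$. Set
\[
J_{ij}=v_i+\frac{c}{2k_id_i}\,[2j,2j+1].
\]
These intervals are disjoint, lie in $[0,2c]$, and have length at least $c8^{-i}/2$.

Write $g=\sum_tc_te^{-tu}$. Let $g_i$ be the part with $t\in\Lambda_i$, and let
$A_i(u)=\sum_{t\in\Lambda_i}|c_t|e^{-tu}$. We claim that
\begin{equation}\label{oneblock}
A_i(v_i)\le e^{Kk_i}\max_j|g_i(u_{ij})| .
\end{equation}
Write $k=k_i$. Up to a factor that lies in $[e^{-k},1]$ at the sample points, $g_i$
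is a polynomial of degree less than $k$ in $e^{-d_i(u-v_i)}$, and the absolute values
of its coefficients sum to $A_i(v_i)$. In this variable the sample points lie in
$[1/e,1]$, and points $j,j'$ are at least $c|j-j'|/(2ek)$ apart. So the absolute
coefficients of all the Lagrange basis polynomials sum to at most
\[
\sum_{j<k}\frac{(4ek/c)^{k-1}}{j!\,(k-1-j)!}\le(8e^2/c)^k ,
\]
which gives \eqref{oneblock}.

Let $M=\max_lA_l(v_l)e^{-\psi_l}$. For $l>i$ the exponents in $\Lambda_l$ are at least
$8^l$, and $8^l(v_i-v_l)\ge2(\psi_l-\psi_i)$. For $l<i$ they are at most $2\cdot8^l$,
and $2\cdot8^l(v_l-v_i)\le(\psi_i-\psi_l)/2$. Hence, for all $i$ and $l$,
\begin{equation}\label{otherblocks}
A_l(v_i)\le Me^{\psi_i}e^{-|\psi_l-\psi_i|/2}.
\end{equation}
For $l\ne i$ we have $|\psi_l-\psi_i|/2\ge2K(k_i+|l-i|-1)$, so
$\sum_{l\ne i}A_l(v_i)\le\frac12e^{-Kk_i}Me^{\psi_i}$. Now let $i$ attain the maximum
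defining $M$. As $|g_l(u_{ij})|\le A_l(v_i)$, \eqref{oneblock} yields
$\max_j|g(u_{ij})|\ge\frac12e^{-Kk_i}Me^{\psi_i}$. Therefore
\[
M\le2e^{-3Kk_i}\max_j|g(u_{ij})|\le2\cdot8^{-3i}\max_j|g(u_{ij})| .
\]
Finally, for $u\ge v_{i_0}$, \eqref{otherblocks} gives
$|g(u)|\le\sum_lA_l(v_{i_0})\le2Me^{\psi_{i_0}}$.
\end{proof}

\subsubsection*{A comparison lemma}

Fix integers $0<\kappa<m$ and $W\ge0$, and let $r=\kappa/m$. We regard $(n,a)\in\Z^2$
as a \emph{site} with time $n$ and position $a$. Its \emph{monomial} is
$y^a(1-y)^{n-a}$. The site is \emph{low} if $a\le r(n-W)$ and \emph{high} otherwise. Put
\[
\varphi(y)=y^\kappa(1-y)^{m-\kappa},\qquad
G(y)=(1-y)^W\,P_y(S_n\le rn\text{ for all }n).
\]
On $(0,r)$ the function $\varphi$ has positive derivative, and $G$ is nonincreasing
with values in $(0,1]$.

\begin{lemma}\label{compare}
Take $d/2$ pairs of high sites $\{(n,a),(n,a+1)\}$, at distinct times and with
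$a\ge0$. Suppose that their monomials $f_1,\dots,f_d$ are linearly independent. Let
$a_1\le\dots\le a_d$ be the positions of the $d$ sites in increasing order, and let
$t_1<\dots<t_d$ be integers with
\begin{equation}\label{early}
\kappa t_i\le\max(i-1,a_i)\qquad\text{for all }i .
\end{equation}
Put $g_i=G\varphi^{t_i}$. Given distinct $z_1,\dots,z_d\in(0,r)$, let
$\ell_j\in\spn\{g_i\}$ equal $1$ at $z_j$ and $0$ at the other $d-1$ points. Then
\[
|f(y)|\le\sum_{j=1}^d|\ell_j(y)|\,|f(z_j)|
\qquad\text{for all }f\in\spn\{f_i\}\text{ and }0<y<\min_jz_j .
\]
\end{lemma}

The $\ell_j$ exist because generalized Vandermonde determinants at distinct positive
points do not vanish. The analogous comparison between two systems of powers is the
monotonicity of ratios of Schur polynomials (Khare and Tao (2021)), and taking maxima
and minima of configurations, as we do below, is close to the cell transfer of Lam
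and Pylyavskyy (2007). Step~1 is a variant of the Lindstr\"om--Gessel--Viennot
expansion. Avenda\~no (2009) used repeated multiplication by $1+\theta$ to count the
real zeros of sparse sums of this kind.

\begin{proof}
\emph{Step 1: the determinants count particle histories.}
Put $n_i=W+mt_i$. Fix a time $N$ later than all the $n_i$ and all the pairs. A
\emph{history} starts with no particles and ends at time $N$. At each step every
particle keeps its position or increases it by one, and no two particles may occupy
the same site. After the move, particles are born at prescribed sites, which must be
vacant. In an \emph{$f$-history} the birth sites are the given pairs. In a
\emph{$g$-history} they are the sites $(n_i,\kappa t_i)$, and all particles must be at
low sites at all times.

Let $\theta=y/(1-y)$, so that the monomial of $(n,a)$ is $(1-y)^n\theta^a$. Represent
a function at time $n$ as $(1-y)^n$ times a Laurent polynomial in $\theta$. Passing to
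time $n+1$ multiplies this polynomial by $1+\theta$. Suppose we start with the
monomial $(1-y)^W\varphi^{t_i}$ of $(n_i,\kappa t_i)$ and delete the terms at high sites
after each step. At time $N$ we obtain
\[
g_i^N(y)=(1-y)^W\varphi(y)^{t_i}\,P_y(S_n\le rn\text{ for all }n\le N-n_i),
\]
which tends to $g_i(y)$ as $N\to\infty$.

Now follow the exterior product of the polynomials born so far, expanded in wedges
of increasing powers of $\theta$. Multiplication by $1+\theta$ sends such a wedge to
the sum over all collision-free moves, and these preserve order. Inserting
$\theta^a\wedge\theta^{a+1}$ gives zero if one of the two sites is occupied, and
otherwise causes no sign change, because the two factors are adjacent. A birth at
$(n_i,\kappa t_i)$ causes no sign change either, because this is the highest low site
at time $n_i$. Thus, with the $f_i$ listed pair by pair,
\[
\det[f_i(y_j)]=\prod_j(1-y_j)^N\sum_{f\text{-histories}}\det\bigl[\theta_j^{X_i}\bigr],
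\]
where $X_1<\dots<X_d$ are the final positions. The same formula holds for the $g_i^N$
with $g$-histories.

The quotient $\det[\theta_j^{X_i}]/\prod_{i<j}(\theta_j-\theta_i)$ is a Schur (Laurent)
polynomial. It is the sum, over the integer arrays $(c_{l,i})_{1\le i\le l\le d}$ with
\[
c_{d,i}=X_i-i+1,\qquad c_{l+1,i}\le c_{l,i}\le c_{l+1,i+1},
\]
of the weights $w_\theta=\prod_l\theta_l^{\,\sum_ic_{l,i}-\sum_ic_{l-1,i}}$. These arrays
are the Gelfand--Tsetlin patterns. Call a history together with such a pattern a
\emph{configuration}. Let $Z_f(\theta)$ and $Z_g(\theta)$ be the total weights of the two
kinds of configuration. Both are symmetric in $\theta_1,\dots,\theta_d$. We have
\begin{equation}\label{det}
\det[f_i(y_j)]=\prod_j(1-y_j)^N\prod_{i<j}(\theta_j-\theta_i)\;Z_f(\theta),
\end{equation}
and likewise for $g_i^N$ and $Z_g$. Since the $f_i$ are independent, an $f$-history
exists. So \eqref{det} is nonzero at distinct points of $(0,1)$.

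\emph{Step 2: maxima and minima of histories.}
Encode an $f$-history by the position $X_i(n)$ of its $i$-th lowest particle at time
$n$, with $X_i(n)=+\infty$ if there are fewer than $i$ particles. We count $+\infty$ as
high. Encode a $g$-history by $Y_i(n)$ in the same way, but with $Y_i(n)=-\infty$ for
$n<n_i$. We claim that the entrywise maximum $X\vee Y$ is an $f$-history and the
minimum $X\wedge Y$ is a $g$-history.

Let $\hat X(n)$ list the positions after the move to time $n$ but before the births.
Births are at high sites, so $X(n)$ and $\hat X(n)$ have the same low entries, with the
same indices. The particles of an $f$-history have distinct nonnegative positions
that never decrease. Hence \eqref{early} gives
\begin{equation}\label{floor}
\hat X_i(n)\ge X_i(n)\ge\max(i-1,a_i)\ge\kappa t_i .
\end{equation}
In particular $X_i(n)$ and $\hat X_i(n)$ are high whenever $n<n_i$.

The minimum $X\wedge Y$ equals $\hat X\wedge Y$. Its $i$-th entry is $-\infty$ before time
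$n_i$ and equals $\kappa t_i$ at time $n_i$, by \eqref{floor}. Afterwards it is low, and
its increment
\[
\hat X_i(n)\wedge Y_i(n)-X_i(n-1)\wedge Y_i(n-1)
\]
is $0$ or $1$. The finite entries increase strictly with $i$. So $X\wedge Y$ is a
$g$-history.

For the maximum, take $\hat X(n)\vee Y(n)$ as the positions before the births. Its finite
entries increase strictly with $i$. The only case to check is that $Y_i(n)$ is finite
and $Y_{i+1}(n)=-\infty$, and then $\hat X_{i+1}(n)$ is high while $Y_i(n)$ is low. A
particle moves from $X_i(n-1)\vee Y_i(n-1)$ to $\hat X_i(n)\vee Y_i(n)$. This is a step of
$0$ or $1$ when $n>n_i$. When $n\le n_i$ it is just the step of $X$, by \eqref{floor}.
Finally, taking the maximum with $Y$ keeps low entries low and leaves high entries
unchanged. So the birth sites are vacant, and filling them produces $X(n)\vee Y(n)$.
This proves the claim.

\emph{Step 3: a correlation inequality.}
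Maxima and minima preserve the inequalities that define a pattern, so the claim
extends to configurations. Let $\theta'$ be obtained from $\theta$ by increasing
$\theta_1$. The logarithm of $w_\theta$ is linear in the entries, and
$w_{\theta'}=w_\theta\cdot(\theta_1'/\theta_1)^{c_{1,1}}$. Hence for every
$f$-configuration $A$ and $g$-configuration $B$,
\[
w_\theta(A)\,w_{\theta'}(B)\le w_{\theta'}(A\vee B)\,w_\theta(A\wedge B).
\]
The four functions theorem (Ahlswede and Daykin (1978)) states that if nonnegative
functions on a finite distributive lattice satisfy
$F_1(A)F_2(B)\le F_3(A\vee B)F_4(A\wedge B)$ for all $A,B$, then
$\sum F_1\sum F_2\le\sum F_3\sum F_4$. Apply it on a product of finite chains that
contains all configurations, extending each of the four weights by zero. It gives
\[
Z_f(\theta)Z_g(\theta')\le Z_f(\theta')Z_g(\theta).
\]
By symmetry the same holds when any one coordinate is increased. Let
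$\mathbf z=(z_1,\dots,z_d)$, and let $\mathbf z^j$ be $\mathbf z$ with $z_j$ replaced by $y$.
Using \eqref{det} and letting $N\to\infty$, we get
\[
\left|\frac{\det f(\mathbf z^j)}{\det f(\mathbf z)}\right|\le
\left|\frac{\det g(\mathbf z^j)}{\det g(\mathbf z)}\right|=|\ell_j(y)|,
\]
where $\det f(\mathbf z)=\det[f_i(z_l)]$, and similarly for $g$. The lemma follows from
Cramer's rule.
\end{proof}

\subsubsection*{An extrapolation inequality}

Let $\F(b,r,w)$ be the union of the spaces $\spn\{\omega^x_n:n\in D\}$ over all $D$ within
budget $b$ and all $x$ such that $S_n\ge rn-w$ for every $n$.

\begin{proposition}\label{remez}
Let $b$ be thin, $w\ge0$, $r=\kappa/m$, and $0\le\eta\le\alpha<\beta<r<1$ with $\alpha>0$.
Assume that $\eta>0$ or $\kappa=1$. There are a constant $C$ and disjoint nondegenerate
closed intervals $I_1,I_2,\ldots\subseteq[\alpha,\beta]$ such that
\[
\max_{[\eta,\alpha]}|f|\le C\sum_j|I_j|^3\,|f(z_j)|
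\]
for every $f\in\F(b,r,w)$ and every choice of points $z_j\in I_j$.
\end{proposition}

\begin{proof}
We may assume $\eta<\alpha$. Fix an integer $W>1+w/r$. Let $k_i$ be the least power of
two that is at least $2+i+2b(2m8^{i+1}+W)$. Since $b$ is thin and nondecreasing,
$\sum k_i8^{-i}<\infty$. The map $u=-\log\varphi(y)$ is a decreasing diffeomorphism from
$[\alpha,\beta]$ onto an interval $[u_-,u_+]$. Apply Lemma~\ref{muntz}, and let
$I_1,I_2,\dots$ be the preimages of its intervals, listed block by block. Lengths change
by bounded factors.

Let $f\in\spn\{\omega_n:n\in D\}$ with $x,D$ as in the definition of $\F(b,r,w)$ and $D$
finite. Put $D'=\{2\lfloor n/2\rfloor:n\in D\}$. By \eqref{span}, $f$ lies in the sum of
the spaces $\omega_n\mathcal P_1$, $n\in D'$. Comparing degrees shows that this sum is
direct. The space $\omega_n\mathcal P_1$ is spanned by the monomials of the sites
$(n+1,S_n)$ and $(n+1,S_n+1)$, which are high by the choice of $W$. If $S_n<2\kappa8^i$,
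then $n+1<2m8^i+W$. So
\begin{equation}\label{count}
\text{at most $k_{i-1}$ of these sites have position less than $2\kappa8^i$.}
\end{equation}
Add even days to $D'$ until the number of sites is $d=k_{i_0}+\dots+k_{i_1}$ for some
$i_1$. Take these days so late that \eqref{count} still holds for $i\le i_1$.

Let $t_1'<\dots<t'_d$ list $\Lambda_{i_0}\cup\dots\cup\Lambda_{i_1}$. Put $t_j=t_j'-t_0$, where
$t_0=0$ if $\kappa=1$ and $t_0=k_{i_0}$ otherwise. For $j\le k_{i_0}$ we have
$\kappa t_j\le j-1$. If $t'_j\in\Lambda_i$ with $i>i_0$, then $j>k_{i-1}$, so
$a_j\ge2\kappa8^i>\kappa t_j$ by \eqref{count}. Thus \eqref{early} holds, and
Lemma~\ref{compare} applies. The function $\ell_j(y)$ is the product of
\[
\frac{G(y)}{G(z_j)}\left(\frac{\varphi(z_j)}{\varphi(y)}\right)^{t_0}
\]
and the exponential sum in $u$, with exponents $t'_1,\dots,t'_d$, that equals $1$ at the
$j$-th sample point and $0$ at the others. The first factor is uniformly bounded for
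$y\in(\eta,\alpha)$, because $\eta>0$ or $t_0=0$. The second is $O(|I_j|^3)$ by
Lemma~\ref{muntz}. The endpoints $\eta$ and $\alpha$ follow by continuity.
\end{proof}

\begin{corollary}\label{lipschitz}
Let $b$ be thin and $\delta>0$. There are positive weights $\sigma_z$, indexed by a
countably infinite subset of $(0,1)$, with $\sum\sigma_z\le\delta$, and a nonincreasing
function $L:(0,1]\to[0,\infty)$, with the following property. Put
$\|f\|^2=\sum_z\sigma_z^4f(z)^2$. For every $q\in[0,1]$ there is a Borel set of
realizations $x$, of $P_q$-probability at least $1-\delta$, on which
\begin{equation}\label{lip}
|f'(y)|\le L(|y-q|)\,\|f\|\qquad(y\in[0,1],\ y\ne q)
\end{equation}
for every $D$ within budget $b$ and every $f\in\spn\{\omega_n^x:n\in D\}$.
\end{corollary}

\begin{proof}
First fix rationals $0<\alpha<r<1$ and $w\in\N$. We find summable weights such that
\begin{equation}\label{oneside}
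\max_{[0,\alpha]}|f'|\le C\|f\|\qquad\text{for all }f\in\F(b,r,w).
\end{equation}
Choose $\alpha<\beta<\beta'<r$ and an integer $m'\ge1/\alpha$, and put $\eta=1/(3m')$. Apply
Proposition~\ref{remez} with intervals $I_j\subseteq[\beta,\beta']$, and give the midpoint
$z_j$ of $I_j$ the weight $|I_j|$. Then $|f(z_j)|\le\|f\|/|I_j|^2$, so $|f|\le C_1\|f\|$ on
$[\eta,\beta]$. By the mean value theorem, every interval $I\subseteq[\eta,\beta]$ contains a
point at which $|f'|\le2C_1\|f\|/|I|$.

Let $x'$ be $x$ with its first one deleted. If $S_n\ge1$, then
$(1-y)(\omega_n^x)'\in\omega_{n-1}^{x'}\mathcal P_1$. If $S_n=0$, then $(1-y)(\omega_n^x)'$ is a
multiple of $\omega_n^{x'}$. By \eqref{span},
\[
(1-y)f'\in\F(\tilde b,r,w+1)\subseteq\F(\tilde b,1/m',w+1),
\]
where $\tilde b(n)=2b(n+1)$ is thin. Apply Proposition~\ref{remez} twice to $(1-y)f'$,
sampling at the points given by the mean value theorem. Slope $r$, with intervals in
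$[\alpha,\beta]$, bounds $f'$ on $[\eta,\alpha]$. Slope $1/m'$, with intervals in
$[\eta,2\eta]$, bounds it on $[0,\eta]$. This proves \eqref{oneside}.

Add up the weights for all triples $(\alpha,r,w)$, and their reflections under
$y\mapsto1-y$, with positive coefficients so small that the total is at most $\delta$.
For the resulting norm every instance of \eqref{oneside}, and of its mirror image, holds
with some constant.

By Hoeffding's inequality there are integers $w_k$, independent of $q$, such that with
$P_q$-probability at least $1-\delta$,
\[
|S_n-qn|\le n/k+w_k\qquad\text{for all }n\ge0,\ k\ge1 .
\]
Take such an $x$, and let $y\le q-4/k$. Let $r$ be the largest multiple of $1/k$ not
exceeding $q-1/k$, and let $\alpha=r-1/k$. Then $f\in\F(b,r,w_k)$ and $y<\alpha$. For each $k$
only finitely many pairs $(\alpha,r)$ occur, so $|f'(y)|\le C_k\|f\|$ with $C_k$ independent
of $q$. The case $y\ge q+4/k$ is symmetric.
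\end{proof}

\subsubsection*{Local tests}

For a nonincreasing $L:(0,1]\to[0,\infty)$ and priors $\lambda,\lambda'$, put
\[
d_q(\lambda,\lambda')=\int_0^1L(|y-q|)\,\bigl|\lambda([0,y])-\lambda'([0,y])\bigr|\dd y\in[0,\infty].
\]
This is the cost of transporting $\lambda$ to $\lambda'$ when movement near $q$ may be very
expensive. In the next proposition, $\Phi(\lambda,q)$ plays the role of the probability that
the prior $\lambda$ is rejected when the bias is $q$.

\begin{proposition}\label{local}
Let $\delta>0$ and let $\Phi:\Delta\times[0,1]\to[0,1]$ be Borel. Suppose that, for all
$\lambda,\lambda'$ and $q$,
\[
\int\Phi(\lambda,y)\,\lambda(\mathrm dy)\le\epsilon,\qquad
|\Phi(\lambda,q)-\Phi(\lambda',q)|\le\delta+d_q(\lambda,\lambda').
\]
Then there is a random prior $\lambda$ with $\E\,\Phi(\lambda,q)\le\epsilon+8\delta$ for every $q$.
\end{proposition}

The use of determinacy to manipulate tests is due to Shmaya (2008), and Shmaya (2011)
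covers pass-or-fail tests of forecasts made several steps ahead. We also need to look
ahead, but our loss is real-valued, so we work directly with a construction from Martin
(1998); see also Maitra and Sudderth (1998).

Consider a decision problem with infinitely many stages. At a history $H$ a controller
picks an action $A$ from a finite set. Chance then picks $C$ from a finite set, with
probabilities $\Pr(C\mid H,A)$. Histories and plays may include moves of probability zero.

\begin{lemma}\label{martin}
Let $\ell$ be a Borel function from plays to $[0,1]$ whose expectation is at most $v$ under
every pure strategy, and let $\delta>0$. There is a function $V$ from histories to $[0,1]$,
at most $v+2\delta$ at the empty history, such that
\begin{equation}\label{super}
\sum_C\Pr(C\mid H,A)\,V(H,A,C)\le V(H)\qquad\text{for all }H,A,
\end{equation}
and such that $\liminf V\ge\ell$ along every play.
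\end{lemma}

We give Martin's argument for this lemma in the appendix.

\begin{proof}[Proof of Proposition~\ref{local}]
For $k\ge1$ choose integers $M_k\ge2^k/\delta$. Starting from $h_1=1/2$, put
$\eta_k=h_k/(2M_k)$ and choose $0<h_{k+1}\le h_k/2$ with $L(\eta_k)h_{k+1}\le\delta2^{-k}$.

\emph{Trees.} The cell of level $0$ is $[0,1]$. A \emph{plan} for a cell of level $k-1$ has
two parts. The first is an offset $o\in\{jh_k/M_k:0\le j<M_k\}$. The grid $o+h_k\Z$ cuts the
cell into closed intervals, its \emph{children}, which are cells of level $k$. The second
is a probability vector on the children, taken from a fixed finite set that is
$\delta2^{-k}$-dense in the $\ell^1$ norm. A \emph{tree} $\tau$ gives a plan to $[0,1]$, to each
of its children, and so on. A branch $C_0\supseteq C_1\supseteq\cdots$ shrinks to a point.
Let $\lambda_\tau$ be the law of this point when the branch is drawn according to the plans.

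\emph{The decision problem.} Add a formal cell $C_{-1}$ whose only child is $C_0=[0,1]$. At
the history $H_k=(A_{-1},C_0,\dots,A_{k-1},C_k)$, where $H_{-1}$ is empty, the controller
picks a list $A_k$ of plans for \emph{all} children of $C_k$. Chance then picks $C_{k+1}$
according to the plan of $C_k$, which was fixed one stage earlier. Pure strategies
correspond to trees.

A play $\pi$ determines a point $q(\pi)$ and a prior $\lambda_\pi$, as follows. For each
$k\ge1$ and each child of each sibling of $C_k$, the plans recorded in $\pi$ determine the
probability that a random branch passes through that child. Put this mass at the child's
midpoint, and put all remaining mass at the point $q(\pi)$ of $\bigcap_{k\ge0}C_k$.

Call $\pi$ \emph{safe} if, for every $k\ge1$, the point $q=q(\pi)$ is at distance at least
$\eta_k$ from the grid that cuts $C_{k-1}$. Suppose that $\pi$ is safe and follows a branch of
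$\tau$. Then $\lambda_\pi$ is obtained from $\lambda_\tau$ by moving mass within the children
of siblings of the cells $C_k$. These have length at most $h_{k+1}$ and are at distance at
least $\eta_k$ from $q$. So $d_q(\lambda_\tau,\lambda_\pi)\le\sum_kL(\eta_k)h_{k+1}\le\delta$, and
\begin{equation}\label{close}
|\Phi(\lambda_\tau,q)-\Phi(\lambda_\pi,q)|\le2\delta .
\end{equation}
Let $\ell(\pi)=\Phi(\lambda_\pi,q(\pi))$ for safe plays and $\ell(\pi)=0$ otherwise. This function
is Borel. By \eqref{close}, its expectation under any tree is at most $\epsilon+2\delta$.
Lemma~\ref{martin} gives $V$ with $V(H_0)\le V(H_{-1})\le\epsilon+4\delta$ for every $H_0$.

\emph{A random tree.} We claim that there is a behavior strategy with the following
properties. At each history it first draws the offsets independently and uniformly, and
then draws the probability vectors. Moreover, for every $k\ge0$, every history $H_{k-1}$,
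every choice of offsets there, every child $C$ of $C_{k-1}$ and every child $C'$ of $C$,
\begin{equation}\label{hedge}
\E\bigl[V(H_{k-1},A_{k-1},C,A_k,C')-V(H_{k-1},A_{k-1},C)\bigr]\le\delta2^{-k-1}.
\end{equation}
The expectation is over the vectors in $A_{k-1}$ and over $A_k$.

Suppose that the strategy is given at all histories $H_k$, and fix $H_{k-1}$ and the offsets.
Consider the finite zero-sum game in which one player picks the vectors and the other picks
$(C,C')$. The first player pays the difference in \eqref{hedge}, averaged over $A_k$. Against
any distribution of $(C,C')$, he can give each $C$ a vector within $\delta2^{-k-1}$ of the
conditional law of $C'$. Since $A_k$ is drawn without knowledge of $C'$, \eqref{super} shows
that he then pays at most $\delta2^{-k-1}$. By the minimax theorem, some lottery over vectors
satisfies \eqref{hedge} for all $(C,C')$. Backward induction now gives, for each $n$, a
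strategy that satisfies \eqref{hedge} for all $k\le n$. The strategies form a compact product
of simplices and each constraint is closed, so the claim follows.

Running this strategy independently at every cell produces a random tree $\tau$. Fix $q$, and
follow the branch that always takes the leftmost child containing $q$. Along it, $C_k$ is
determined by $H_{k-1}$, and $C_{k+1}$ is determined by $H_{k-1}$ and the offsets drawn there.
Summing \eqref{hedge} gives $\E V(H_k)\le\epsilon+5\delta$ for all $k$. By Fatou's lemma,
$\E\ell\le\epsilon+5\delta$. At level $k$, at most one of the $M_k$ offsets puts a grid point at
distance less than $\eta_k$ from $q$. So the play is unsafe with probability at most $\delta$.
Now \eqref{close} gives $\E\,\Phi(\lambda_\tau,q)\le\epsilon+8\delta$.
\end{proof}

\subsection{Proof}

Let $T$ be as in Theorem~\ref{lower}, and let $0<\delta<1$. Take $\sigma_z$ and $L$ from
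Corollary~\ref{lipschitz}, applied to the budget $2b$. Let $\xi$ be the random signed measure
with mass $\sigma_z+\sigma_z^2\gamma_z$ at $z$, where the $\gamma_z$ are independent standard
normal variables. It has finite total variation almost surely. Write
$\langle f,\nu\rangle=\int f\dd\nu$. For polynomials $f$, the variables $\langle f,\xi\rangle$ are
jointly normal with variance $\|f\|^2$, and $\|f\|>0$ unless $f=0$.

Define the forecasts of $\lambda+\xi$ by
$p_n=\langle y\omega_n,\lambda+\xi\rangle/\langle\omega_n,\lambda+\xi\rangle$, with $p_n=0$ if this is
not a number in $[0,1]$. Let $\Phi(\lambda,q)$ be the probability that $T(x,p)=\FAIL$ when $x$ is
drawn from $P_q$ independently of $\xi$. The function $\Phi$ is Borel.

The next lemma uses Gaussian noise as it is used in differential privacy (Hall, Rinaldo and
Wasserman (2013)).

\begin{lemma}\label{hide}
For all $\lambda,\lambda'$ and $q$, we have
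$|\Phi(\lambda,q)-\Phi(\lambda',q)|\le\delta+d_q(\lambda,\lambda')$.
\end{lemma}

\begin{proof}
Fix a realization $x$ for which \eqref{lip} holds. By \eqref{span}, $p_n$ is determined by
$\langle\omega_n,\lambda+\xi\rangle$ and $\langle\omega_{n+1},\lambda+\xi\rangle$. So the verdict is a
function of the answers $\langle f_i,\lambda+\xi\rangle$ to queries
$f_1,f_2,\ldots\in\{0,\omega_0,\omega_1,\dots\}$, each determined by the earlier answers. The set of
indices queried is within budget $2b$. Integration by parts and \eqref{lip} give
\begin{equation}\label{shift}
|\langle f,\lambda-\lambda'\rangle|\le d_q(\lambda,\lambda')\,\|f\|
\qquad\text{for all }f\in\spn\{f_1,f_2,\dots\}.
\end{equation}

Let $e_1,e_2,\dots$ be the Gram--Schmidt orthonormalization of the queries for $\|\cdot\|$, with
$e_i=0$ if $f_i$ lies in the span of the earlier queries. The first $i$ answers carry the same
information as $U_1,\dots,U_i$, where $U_j=\langle e_j,\lambda+\xi\rangle$. There are countably many
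possible lists $(f_1,\dots,f_i)$. For each fixed list the corresponding $U_j$ are independent,
and the event that this list is used depends only on $U_1,\dots,U_{i-1}$. So, given the past and
when $e_i\ne0$, the variable $U_i$ is normal with mean $\langle e_i,\lambda+\E\xi\rangle$ and
variance $1$.

By the chain rule, the relative entropy between the laws of $(U_1,\dots,U_n)$ under $\lambda$ and
under $\lambda'$ is
\[
\frac12\,\E\sum_{i\le n}\langle e_i,\lambda-\lambda'\rangle^2\le\frac12\,d_q(\lambda,\lambda')^2,
\]
where the inequality follows from \eqref{shift}. By Pinsker's inequality the two laws are within
$d_q(\lambda,\lambda')/2$ in total variation. This holds for every $n$, and so for the infinite
sequences. The remaining realizations have probability at most $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Call $\xi$ \emph{good} if $\sigma_z|\gamma_z|<1$ for all $z$. By Chebyshev's inequality this fails
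with probability at most $\sum\sigma_z^2\le\delta$. A good $\xi$ is a nonzero positive measure on
$(0,1)$ of mass at most $2\delta$. In that case let $\lambda^\xi$ be $\lambda+\xi$ normalized to be a
prior. Its forecasts are always defined, and they are the forecasts of $\lambda+\xi$.

We have $\lambda\le(1+2\delta)\lambda^\xi$, and $T$ accepts the truth with probability $1-\epsilon$. So
the realizations on which $\lambda^\xi$ fails have $\mu_\lambda$-probability at most
$(1+2\delta)\epsilon$. Averaging over $\xi$ gives
\[
\int\Phi(\lambda,q)\,\lambda(\mathrm dq)\le\epsilon+3\delta\qquad\text{for every }\lambda .
\]
By Lemma~\ref{hide} and Proposition~\ref{local}, some random prior $\lambda$ satisfies
$\E\,\Phi(\lambda,q)\le\epsilon+11\delta$ for all $q$.

Bob draws this $\lambda$ and an independent $\xi$. He announces the exchangeable theory with prior
$\lambda^\xi$ if $\xi$ is good, and any fixed exchangeable theory otherwise. He fails with probability
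at most $\epsilon+12\delta$ under every $P_q$, and hence under every $\mu\in\Gamma$. As $\delta$ was
arbitrary, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{upper}}

\subsection{Preliminaries}

Like Sandroni and Shmaya (2014), we recover Bob's prior and hand it to the following test of
Olszewski and Sandroni (2009). The form stated here is Proposition~3 of the former paper, for
the interval $[0,1]$.

\begin{proposition}\label{oneshot}
There is a Borel map $t:\Delta\times[0,1]\to\{\FAIL,\PASS\}$ with two properties. For every prior
$\rho$, we have $t(\rho,q)=\PASS$ for $\rho$-almost all $q$. For every probability measure
$\bar\zeta$ on $\Delta$, co-meager many priors $\nu$ satisfy $(\bar\zeta\otimes\nu)(t=\PASS)=0$.
\end{proposition}

We also use the Arsenin--Kunugui theorem (Kechris (1995), Theorem 18.18). It says that a Borel
subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection and a
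Borel selection.

\subsection{Proof}

Let $b$ be a budget that is not thin, so that $\sum_jb(2^j)2^{-j}=\infty$. Define
\[
k_j=\min\Bigl(2^j,\ \lfloor b(2^j)\rfloor-\sum_{i<j}k_i\Bigr),\qquad
D=\N\cap\bigcup_{j\ge0}\,[2^j,2^j+k_j).
\]
Then $D$ is within budget $b$, and $\sum k_j2^{-j}=\infty$. The latter is clear if $k_j=2^j$
infinitely often. Otherwise $\sum_{i\le j}k_i=\lfloor b(2^j)\rfloor$ for large $j$, and we use
$\sum_j2^{-j}\sum_{i\le j}k_i=2\sum_ik_i2^{-i}$.

Call a prior $\lambda$ \emph{proper} if $\lambda((0,1))>0$, and then let $\lambda^\circ$ be $\lambda$
conditioned on $(0,1)$. For a prior $\rho$, let $Q(\rho)$ be the convex hull of $\rho$ and the point
masses at $0$ and $1$. The priors consistent with the scheduled forecasts form the compact set
\[
K(x,p)=\Bigl\{\lambda'\in\Delta:\int(y-p_n)\,\omega_n\dd\lambda'=0\text{ for all }n\in D\Bigr\}.
\]
We prove identification only at rational frequencies. A category argument will do the rest.

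\begin{lemma}\label{identify}
Let $q=\kappa/m\in(0,1)$ be rational, and suppose that $S_n-qn=o(n^{3/4})$. If $p$ is the sequence
of forecasts of a proper prior $\lambda$ over $x$, then $K(x,p)\subseteq Q(\lambda^\circ)$.
\end{lemma}

\begin{proof}
Let $\lambda'\in K(x,p)$. Put $h(u,v)=\int_{(0,1)}y^u(1-y)^v\dd\lambda$, and define $\tilde h$ in the
same way from $\lambda'$. The equations defining $K(x,p)$ imply that
$\int\omega_n\dd\lambda'/\int\omega_n\dd\lambda$ has a constant value $c_j$ for $2^j\le n\le2^j+k_j$. By
\eqref{span}, $\tilde h(u,v)=c_jh(u,v)$ for all positive integers with
\[
u\ge S_{2^j},\qquad v\ge2^j-S_{2^j},\qquad u+v\le2^j+k_j .
\]
Fix $i\in\N$, write $\kappa'=m-\kappa$, and consider
\[
H(z)=\tilde h(\kappa z+i,\kappa'z)\,h(\kappa z,\kappa'z)-h(\kappa z+i,\kappa'z)\,\tilde h(\kappa z,\kappa'z).
\]
This function is bounded and analytic on $\operatorname{Re}z>0$. If $j$ is large and
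$k_j\ge2^{3j/4}$, it vanishes at every integer $z$ with $2^j+k_j/2\le mz\le2^j+k_j-i$. The other
indices $j$ contribute a finite amount to $\sum k_j2^{-j}$. So the reciprocals of these zeros have a
divergent sum, and $H\equiv0$ by the Blaschke condition. Letting $z\downarrow0$ gives
\[
\int_{(0,1)}y^i\dd\lambda'=\lambda'((0,1))\int y^i\dd\lambda^\circ .
\]
As this holds for every $i$, the restriction of $\lambda'$ to $(0,1)$ is a multiple of $\lambda^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Say that $(x,p)$ \emph{reveals} $\rho$ if $K(x,p)$ contains a proper prior, and every proper prior
$\lambda'\in K(x,p)$ has $(\lambda')^\circ=\rho$. Let $\bar s(x)=\limsup S_n/n$. The test returns $\FAIL$
exactly when $0<\bar s(x)<1$, the pair $(x,p)$ reveals some $\rho$, and $t(\rho,\bar s(x))=\FAIL$. It
reads forecasts only on days in $D$.

The test is Borel. Indeed, the proper priors in $K(x,p)$ form a $\sigma$-compact set. So the set of
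$(x,p)$ for which one exists is Borel, and on it there is a Borel selection $\lambda'$. The set
$K(x,p)\setminus Q((\lambda')^\circ)$ is also $\sigma$-compact, so its emptiness is a Borel condition.

Suppose that Bob's prior $\lambda$ is correct. His forecasts are almost surely defined,
$\lambda\in K(x,p)$, and $\bar s(x)$ has law $\lambda$. If $\lambda$ is not proper, then
$\bar s(x)\in\{0,1\}$ almost surely and he passes. If it is proper, only $\lambda^\circ$ can be
revealed, and he passes almost surely by Proposition~\ref{oneshot}.

Now let Bob draw his prior from a distribution $\zeta$. Fix a bounded metric on $\Delta$. For a proper
$\lambda$ with forecasts $p$ over $x$, put
\[
R(\lambda,x)=\max_{\lambda'\in K(x,p)}\operatorname{dist}\bigl(\lambda',Q(\lambda^\circ)\bigr),
\]
and put $R(\lambda,x)=0$ for other $\lambda$. This function is Borel, again by the Arsenin--Kunugui
theorem. If we impose only the equations of the days before $n$, the maximum depends on finitely many
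outcomes. By compactness these maxima decrease to $R(\lambda,x)$, so $R$ is upper semicontinuous in
$x$. By Fatou's lemma so is $\int R(\lambda,x)\,\zeta(\mathrm d\lambda)$. Hence
$\mu\mapsto\int R\dd(\zeta\otimes\mu)$ is upper semicontinuous on $\Gamma$, and its zero set is a
$G_\delta$. By Lemma~\ref{identify}, this set contains all finite mixtures of the laws $P_q$ with
rational $q\in(0,1)$. So it is dense, and therefore co-meager.

The theories $\mu_\nu$ with $\nu(\{0,1\})=0$ also form a dense $G_\delta$. Let $\mu_\nu$ belong to both
sets. Then $0<\bar s(x)<1$ almost surely. On such a realization a prior that is not proper has an
undefined forecast, and so does not pass. If $\lambda$ is proper, then almost surely $\lambda^\circ$ is
revealed, and the verdict is $t(\lambda^\circ,\bar s(x))$. Apply Proposition~\ref{oneshot} to the law of
$\lambda^\circ$, taking $\lambda^\circ$ to be uniform when $\lambda$ is not proper. It shows that Bob passes
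with probability zero for co-meager many $\nu$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{martin}}

We may assume that $c_0=v+2\delta<1$, since otherwise $V\equiv1$ will do. Consider the following game of
perfect information. It starts at the empty history with capital $c_0$. At a history $H$ with capital
$c_k$, player~II picks an action $A$. Player~I picks rationals $c(C)\in[0,1]$ with
$\sum_C\Pr(C\mid H,A)c(C)\le c_k$. Then II picks any $C$, and the capital becomes $c_{k+1}=c(C)$. Player~I
wins if $\liminf c_k\ge\ell$. The moves come from countable sets and the winning set is Borel, so one of the
players has a winning strategy (Martin (1975)). If I has one, let $V$ be the capital under it.

Suppose that II has one. Against it the capital never equals $1$, since I could then keep it at $1$ and
win. Take a position consistent with this strategy, with capital $c_k$, and let $A$ be II's move. Let
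$u(C)$ be the supremum of $c(C)$ over the moves of I that II answers with $C$, and let $u(C)=0$ if there
are none. Then
\[
\sum_C\Pr(C\mid H,A)\,u(C)\ge c_k .
\]
For otherwise I has a legal move in which each $c(C)$ either exceeds $u(C)$ or equals $1$, and II's answer
to it would make the capital $1$.

Let the controller play $A$. If chance picks $C$ with $u(C)>0$, extend the position by a move of I that is
answered with $C$ and has $c(C)\ge u(C)-\delta2^{-k-1}$. If $u(C)=0$, set all later capitals to $0$ and let
the controller play arbitrarily. This defines a pure strategy under which $c_k-\delta2^{-k}$ is a bounded
submartingale. So $c_k$ converges almost surely, and its limit has expectation at least $c_0-\delta>v$. The
limit is at most $\ell$, because either it is $0$ or II wins the play. This contradicts the assumption on
$v$. \qed

\end{document}
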